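# Bounding the Number of Strata Needed to Identify Conditional Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect that is unidentifiable in a population may be identifiable in every stratum of some covariates, because unidentifiable factors cancel. We ask how few strata can achieve this when they may be formed by any randomized rule, chosen with knowledge of the observed distribution. Suppose that all variables have $q\ge3$ states. Then the worst case over positive distributions lies between $(q-1)^\kappa$ and $q^\kappa$, where $\kappa$ is the size of a minimum vertex cut that is computable in polynomial time. The cut may use certain variables that the rule cannot read. For deterministic rules, the worst case is exactly the number of strata of the smallest covariate set accepted by Tian's procedure, which can be exponentially larger. If that procedure accepts no subset of the covariates, then at some positive distribution no rule works.

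## 1 Introduction

This paper studies how much conditioning is needed to identify the effect of actions $T$ on outcomes $S$, given nonexperimental data and a causal graph with unobserved confounders.

[Tian, 2004] showed that a conditional effect $P_t(s|c)$ can be identifiable although $P_t(s,c)$ and $P_t(c)$ are not. Their unidentifiable parts may form a common factor, and he gave a polynomial-time procedure for detecting this. The question for a given set $C$ has since been settled. Complete algorithms for unconditional effects appear in [Huang and Valtorta, 2006, Shpitser and Pearl, 2006a], and for conditional effects in [Shpitser and Pearl, 2006b, Kivva *et al.*, 2023]. Small separating sets of variables can be found by flow methods [Acid and de Campos, 1996, Tian *et al.*, 1998].

In all this work a stratum is a value of a set of variables, so the number of strata grows exponentially with the set. In practice, strata are often built from the data, for instance from a propensity or prognostic score [Rosenbaum and Rubin, 1983, Hansen, 2008]. The completeness theorems do not say whether such strata can produce the cancellation more cheaply, or in graphs where no subset of $C$ produces it.

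The same question arises in forecasting. A stratification with identifiable effects is equivalent to a forecast of $S$ that is calibrated under $do(t)$ in every model that fits the data. Prediction under changing mechanisms is studied in [Subbaswamy *et al.*, 2019, Wald *et al.*, 2021], but we know of no earlier graphical bounds on the number of strata.

We give such bounds, in the worst case over positive distributions. The upper bound simulates some of the variables that Tian's formula sums out, and conditions on the simulated values. Our main result is a lower bound for every graph, provided that $S$ and its ancestors after intervention have at least three states each. It shows that no rule does much better than this simulation.

Section 2 states the problem, and Section 3 reviews the cancellation. Section 4 works out examples and gives the upper bound. Section 5 proves the lower bounds, and Section 6 lists open questions.

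## 2 Notation, Definitions, and Problem Formulation

Let $G$ be an acyclic causal graph with directed and bidirected edges over observed variables $V$. Each $W\in V$ has a finite number $n_W\ge2$ of states. A *model* for $G$ consists of independent, finite unobserved variables $U$ and *mechanisms* $P(v_i|pa_i,u^i)$. Two observed variables may share an unobserved parent only if a bidirected edge joins them. A mechanism may ignore some of its inputs.

We write $G_A$ for the subgraph induced by $A$. The sets $Pa(A)$ and $An(A)$ of parents and ancestors include $A$ itself. A *sink* of $A$ is a member with no child in $A$.

Fix disjoint sets $T,S,C\subseteq V$ and an action $do(t)$. A *stratification* is a rule $\omega(r|c)$ that assigns a unit with covariates $c$ to stratum $r\in\{1,\dots,m\}$, possibly at random. The effect in a nonempty stratum is

$$P_t(s|r)=\frac{\sum_c\omega(r|c)P_t(s,c)}{\sum_c\omega(r|c)P_t(c)}.\tag{1}$$

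**Definition 1 (Identifying Stratification)** *Let $P(v)>0$ be generated by a model for $G$. A stratification is* identifying at $P$ *if all models for $G$ that generate $P$ agree on (1) in every nonempty stratum. Let $\sigma(P)$ be the least number of strata in such a stratification, or $\infty$ if there is none. Put $\sigma=\sup_P\sigma(P)$. Define $\sigma_{\rm det}$ in the same way, allowing only deterministic rules.*

The rule may depend on $G$, $t$ and $P$ in any way. Multiplying $\omega(r|\cdot)$ by a positive constant leaves (1) unchanged. By Carathéodory's theorem for cones, a finite $\sigma(P)$ is therefore at most the number of values of $C$. Hence $\sigma=\infty$ means that some single $P$ has no identifying stratification.

## 3 Q-decomposition and Cancellation

For $A\subseteq V$, let

$$Q[A]=\sum_u P(u)\prod_{V_i\in A}P(v_i|pa_i,u^i).$$

This is a function of $Pa(A)$, and it is at least $P(v)$. We have $Q[V]=P(v)$ and $Q[V\setminus T]=P_t(v\setminus t)$. The *c-components* of $A$ are the components of $G_A$ under bidirected edges, and $A$ is *connected* if it has exactly one.

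**Lemma 1** [Tian and Pearl, 2003] *Suppose $P(v)>0$.*

*(i) $Q[A]$ is the product of $Q[E]$ over the c-components $E$ of $A$, and each $Q[E]$ is computable from $Q[A]$.*

*(ii) If $W$ is a sink of $A$, then $\sum_wQ[A]=Q[A\setminus\{W\}]$.*

Call $E$ *reachable from* $A$ if it results from $A$ by repeatedly deleting a sink or keeping a union of c-components. Intersecting each step with $B$ shows that

$$E\subseteq B\subseteq A,\ \ E\text{ reachable from }A\ \Longrightarrow\ E\text{ reachable from }B.\tag{2}$$

If $E$ is reachable from $V$, then Lemma 1 identifies $Q[E]$. For connected $E$, this is exactly when the routine Identify in [Tian, 2004] succeeds.

Let $D=An(S)_{G_{V\setminus T}}$, with c-components $D_1,\dots,D_l$. Then $P_t(d)=\prod_iQ[D_i]$. Let $I$ be the set of indices $i$ with $D_i$ reachable from $V$, and let $N$ contain the other indices. The *scope* of factor $i$ is $\Gamma_i=Pa(D_i)\setminus T$. The *factor graph* joins each factor to the variables in its scope.

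A set $Z\subseteq D\setminus S$ is a *cut* if it meets every path in the factor graph from a factor in $N$ to a variable in $S$. If $Z$ is a cut, then $P_t(s|z)$ is identifiable. Indeed, the factors linked to $S$ by paths that avoid $Z$ all lie in $I$. The other factors contribute to $P_t(s,z)$ only a function of $z$, which cancels. For $Z\subseteq D\setminus S$, being a cut is precisely the test in Phases 3 and 4 of [Tian, 2004].

For $A\subseteq D\setminus S$, define

$$\mu(A)=\min\Big\{\prod_{W\in Z}n_W:\ Z\subseteq A\text{ is a cut}\Big\},$$

with $\min\emptyset=\infty$. Ordinary conditioning gives $\sigma\le\sigma_{\rm det}\le\mu(C\cap D)$.

## 4 Constructing Coarse Stratifications

We begin with three examples, each with $T=\{X\}$ and $S=\{Y\}$.

First, take binary variables and the graph

$$G_1:\quad X\leftrightarrow A,\quad X\to A,\quad X\to Y,\quad A\to C_j\to Y\quad(j=1,\dots,k),$$

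with $C=\{C_1,\dots,C_k\}$. The only unknown is the distribution $Q[\{A\}]$, which can be any distribution with $Q[\{A\}](a)\ge P(x,a)$. Since only one number is unknown, one might expect a few strata to suffice.

Choose $P$ so that $\rho(c)=P(c|A=1)/P(c|A=0)$ is injective and the odds of $Y=1$ given $x,c$ equal $\rho(c)$. Then $P_x(y,r)=\sum_aQ[\{A\}](a)\,m_r(a,y)$, where

$$m_r(a,y)=\sum_c\omega(r|c)\frac{P(c|A=0)}{1+\rho(c)}\,\rho(c)^{a+y}.$$

The effect in stratum $r$ is identified only if this $2\times2$ matrix is singular. By the equality case of the Cauchy–Schwarz inequality, the stratum then contains a single value of $C$. All $2^k$ strata are needed.

Second, obtain $G_2$ from $G_1$ by replacing the edges $C_j\to Y$ with

$$C_j\to H\to C'_j\to Y\quad(j=1,\dots,k).$$

The covariates are the $C_j$ and the $C'_j$. Every cut made of covariates has at least $k$ members. The set $\{H\}$ is a cut, but the rule cannot read $H$. However, $P_x(h|y,c)$ is identifiable and does not depend on $y$. The rule can draw a substitute for $H$ from this distribution and use it as the stratum. Two strata suffice.

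Third, take $X\leftrightarrow C_1$ and $X\to C_1\to C_2\to Y$, with any numbers of states and $C=\{C_1,C_2\}$. Suppose that the distributions $P(\cdot|c_2)$ of $Y$ are linearly independent. Since $Q[\{C_1\}]$ can vary over an open set of distributions, a stratum has an identified effect exactly when the matrix $\omega(r|c_1,c_2)P(c_2|c_1)$ has rank one. So $\sigma(P)$ is the nonnegative rank [Cohen and Rothblum, 1993] of $P(c_2|c_1)$.

The bottleneck $H$ helps in $G_2$, while the bottleneck $A$ does not help in $G_1$. To explain the difference, let $F=D\setminus(S\cup C)$. Delete all variables outside $F$ from the factor graph, and call the resulting components *blocks*.

- A *source block* contains a factor in $N$.
- An *outcome block* contains a factor whose scope meets $S$.
- An *inner block* is neither.

For the conditioning set $C\cap D$, the source blocks are the factors that Tian's procedure tries to cancel. Let $F_{\rm in}$ be the set of variables in inner blocks, and put

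$$K=(C\cap D)\cup F_{\rm in}.$$

If some block is both a source block and an outcome block, then $K$ contains no cut. Otherwise $C\cap D$ is a cut.

**Algorithm 1 (Forming the strata)**

*Phase-1:* Find $D$, $N$, the blocks and $K$.

*Phase-2:* Find a cut $Z\subseteq K$ of minimum weight $\sum_{W\in Z}\log n_W$. If there is none, output FAIL.

*Phase-3:* For a unit with covariates $c$, draw $f_{\rm in}$ with probability proportional to the product of the factors in inner blocks. Output the resulting value of $Z$.

**Theorem 1** *If Algorithm 1 does not fail, its stratification is identifying at every positive $P$. Hence $\sigma\le\mu(K)$.*

*Proof.* The factors in inner blocks are identifiable and involve only variables of $K$. No other factor involves $F_{\rm in}$. Thus, in every model that generates $P$, the law used in Phase 3 is the conditional law of $F_{\rm in}$ given $S$ and $C\cap D$ under $do(t)$. The outcome and the output therefore have joint law $P_t(s,z)$. Since $Z$ is a cut, $P_t(s|z)$ is identifiable. □

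## 5 Lower Bounds

In this section every variable of $D$ has at least three states. We also assume $N\ne\emptyset$, since otherwise the empty set is a cut and all our bounds equal one.

### 5.1 Varying the Unidentifiable Factors

For connected $E$, let $L(E)$ be the space of real functions of $Pa(E)$ that sum to zero over each sink of $E$. Let $L_i\subseteq L(D_i)$ consist of those that do not depend on $T$. For each variable $W$, fix a function $h_W$ of its state that sums to zero and is nowhere zero.

The next lemma lets all the unidentifiable factors move independently. Its proof uses the parity construction of [Shpitser and Pearl, 2006a], perturbations like those of [Evans, 2018], and coordinates like those of [Evans and Richardson, 2019].

**Lemma 2** *Let $M$ have strictly positive mechanisms. For all sufficiently small $g_i\in L_i$, $i\in N$, there is a model $M'$ with the same observed distribution and*

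$$Q^{M'}[V\setminus T]=\sum_{J\subseteq N}\Big(\prod_{i\in J}g_i\Big)\,Q^M\Big[(V\setminus T)\setminus\bigcup_{i\in J}D_i\Big].\tag{3}$$

*Proof. Step 1: perturbing $M$.* The space $L(E)$ is spanned by products $\prod_{W\in Pa(E)}f_W(w)$ in which $f_W$ sums to zero for each sink $W$. Each such product can be written as $\prod_{V_i\in E}a_i(v_i,pa_i)$ with $\sum_{v_i}a_i=0$, by distributing its terms as follows.

- A sink $W$ keeps $f_W$.
- Any other $W\in E$ keeps $h_W$ and passes $f_W/h_W$ to one child in $E$.
- A variable $W\notin E$ passes $f_W$ to one child in $E$.

Suppose a small $g_E\in L(E)$ is given for every connected $E$. Expand each in a fixed basis of such products, and spread each coefficient evenly over its product so that every $a_i$ is small.

For each term, take a spanning tree of bidirected edges in $E$ and put a new independent fair sign on each tree edge. Add to the mechanism of $V_i\in E$ the function $a_i$ times the product of the signs at $V_i$. The mechanisms remain positive and normalized. Call this model $M[g]$.

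Now expand $Q[A]$ and average over the signs. A term survives only if it is chosen at all vertices of its tree or at none. Therefore

$$Q^{M[g]}[A]=\sum_{\mathcal E}\Big(\prod_{E\in\mathcal E}g_E\Big)\,Q^M\Big[A\setminus\bigcup\mathcal E\Big],\tag{4}$$

where $\mathcal E$ ranges over families of disjoint connected subsets of $A$.

*Step 2: coordinates.* For connected $E$, let $\tau_E\in L(E)$ be the result of centering $Q[E]$ in each sink of $E$ in turn. By Lemma 1(ii), $Q[E]-\tau_E$ is a fixed linear combination of the functions $Q[E\setminus J]$, where $J$ is a nonempty set of sinks. By induction and Lemma 1(i), each $Q[A]$ is determined by the $\tau_E$ with $E$ reachable from $A$.

By (4), $\tau_E(M[g])-\tau_E(M)$ equals $g_E$ plus a polynomial, without constant term, in the $g_{E'}$ with $E'\subsetneq E$. We can solve these equations in order of increasing $|E|$. Hence every family $(\tau_E)$ close to that of $M$ belongs to some model.

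*Step 3: combining two models.* Let $M_1=M[g]$, where $g_{D_i}=g_i$ for $i\in N$ and all other $g_E$ are zero. By (4), $Q^{M_1}[V\setminus T]$ is the right side of (3). By Step 2 there is a model $M'$ with

$$\tau_E(M')=\begin{cases}\tau_E(M)&\text{if $E$ is reachable from }V,\\ \tau_E(M_1)&\text{otherwise.}\end{cases}$$

It has the same observed distribution as $M$.

Suppose $E$ is reachable from both $V$ and $V\setminus T$. Each $D_i$ is reachable from $V\setminus T$, so by (2) any $D_i\subseteq E$ is reachable from $E$, and hence from $V$. Thus $E$ contains no $D_i$ with $i\in N$, and (4) gives $\tau_E(M_1)=\tau_E(M)$. So $M'$ and $M_1$ agree on $\tau_E$ for every $E$ reachable from $V\setminus T$. This proves (3). □

Call a model *plain* if its mechanisms are strictly positive and all variables outside $D$ are uniform and ignore their inputs. Let $\omega_r$ be the average of $\omega(r|c)$ over the values of $C\setminus D$. The $\omega_r$ are nonnegative functions of $C\cap D$ that sum to one.

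**Lemma 3** *Let $\omega$ be identifying at the observed distribution of a plain model. Then, for each $r$, the array*

$$\Phi_r(g_N,s)=\sum_{d\setminus s}\omega_r\prod_{i\in N}g_i\prod_{i\in I}Q[D_i],\tag{5}$$

*with rows $g_N\in\prod_{i\in N}L_i$ and columns $s$, has rank at most one.*

*Proof.* Apply Lemma 2 to the functions $\epsilon_ig_i$ with small $\epsilon_i$. In the resulting model,

$$P_t(s,r)=\sum_{d\setminus s}\omega_r\prod_{i\in N}\big(Q[D_i]+\epsilon_ig_i\big)\prod_{i\in I}Q[D_i].$$

For all small $\epsilon$, this vector lies on the line spanned by the identified effect in stratum $r$. So does its coefficient of $\prod_{i\in N}\epsilon_i$, which is row $g_N$ of (5). □

### 5.2 Randomized Stratifications

We want to reproduce the argument for $G_1$ along paths of the factor graph. These paths may pass through colliders and run against arrows, and normalization prevents us from choosing the factors freely. We remove this obstacle by reserving one state of each variable of $D$ as a *blank*. A configuration is *clean* if it has no blank. The device of guessing and then abstaining, used below, resembles the detection loophole in Bell experiments [Pearle, 1970].

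**Lemma 4** *Suppose $\sigma\le m<\infty$. For each $i\in I$, fix a nonnegative function $\phi_i$ on the clean values of $\Gamma_i$. Then there are nonnegative functions $\omega_1,\dots,\omega_m$ of $C\cap D$, summing to one, such that each array*

$$\Psi_r(\phi_N,s)=\sum_{\text{clean }d\setminus s}\omega_r\prod_{i=1}^l\phi_i\tag{6}$$

*has rank at most one. Its rows are all choices of real functions $\phi_i$, $i\in N$, on the clean values of $\Gamma_i$. Its columns are the clean values of $S$.*

*Proof.* Rescale so that $\phi_i\le1$ for $i\in I$. We build a model $M_0$. For $i\in I$, take a spanning tree of bidirected edges in $D_i$. Each tree edge carries an independent, uniformly random *guess*, which is a clean value of $\Gamma_i$. If $D_i$ is a singleton, its variable draws a private guess.

A variable $W\in D_i$ checks that all the guesses it sees equal one value $x$, and that its parents in $D$ agree with $x$. If so, it takes the state $x_W$. Otherwise it is blank. One designated member of $D_i$ also requires a coin with success probability $\phi_i(x)$ to succeed. All variables outside these components are uniform.

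If no member of $D_i$ is blank, all guesses coincide and equal the actual value of $\Gamma_i$. So on clean values, $Q[D_i]$ is a positive constant times $\phi_i$. Moreover, $Q[D_i]$ vanishes whenever a nonblank member of $D_i$ has a blank parent.

Mix every mechanism of $M_0$ with the uniform distribution, giving the latter weight $\epsilon>0$. The resulting model is plain, and its observed distribution has an identifying stratification with at most $m$ strata. Pad it with empty strata and apply Lemma 3. As $\epsilon\to0$, a subsequence of the stratifications converges. All $2\times2$ minors of (5) vanish in the limit, so (5) has rank at most one for $M_0$ and the limiting $\omega_r$.

For $i\in N$, extend a given $\phi_i$ to the element

$$g_i=\sum_{\text{clean }x}\phi_i(x)\prod_{W\text{ a sink of }D_i}\big(1[w=x_W]-1[w\text{ blank}]\big)\prod_{\text{other }W\in\Gamma_i}1[w=x_W]$$

of $L_i$. It equals $\phi_i$ on clean values, and it vanishes whenever a member of $D_i$ has a blank parent.

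Suppose $s$ is clean but $d$ is not. Every variable of $D$ has a directed path to $S$ within $D$, so some blank variable has a nonblank child in $D$. The factor of that child vanishes. Thus only clean $d$ contribute to (5), and (5) is a positive constant times (6). □

**Theorem 2** *Suppose every variable of $D$ has at least three states. For an integer $b\ge2$, put $k_W=\lfloor\log_b(n_W-1)\rfloor$. If $K$ contains a cut, then*

$$\sigma\ge b^k,\qquad k=\min\Big\{\sum_{W\in Z}k_W:\ Z\subseteq K\text{ is a cut}\Big\}.$$

*If $K$ contains no cut, then some positive distribution has no identifying stratification.*

*Proof.* Suppose first that $K$ contains a cut. Then no block is both a source block and an outcome block, and $m=\sigma$ is finite.

*Paths.* Give each $W\in K$ capacity $k_W$, and give all other nodes of the factor graph infinite capacity. By the max-flow min-cut theorem, there are $k$ simple paths from $N$ to $S$ such that each $W\in K$ lies on at most $k_W$ of them.

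Shorten each path so that it starts at its last factor in a source block and ends at the next factor in an outcome block. Its intermediate factors lie in inner blocks. Its first and last variables each join two different blocks and are not in $S$, so they lie in $C$. Hence all its variables lie in $K$.

*Codes.* If $W\in K$ lies on $p$ of the shortened paths, choose $b^p\le n_W-1$ nonblank states of $W$ as its *codes*. Read a code as a list of $p$ digits in $\{0,\dots,b-1\}$, one for each of these paths. For $W\in D\setminus K$, choose two nonblank states as the codes 0 and 1.

*Factors.* Fix a bit $\beta$. Each $\phi_i$ vanishes unless every variable in $\Gamma_i$ holds a code. On codes, define it as follows.

1. Let $i$ lie in an inner block. Then $\phi_i=1$ if, for every path through $i$, the two neighbors of $i$ on that path hold the same digit for it. Otherwise $\phi_i=0$.

2. Let $i$ lie in any other block. Then $\phi_i=0$ unless all variables of $\Gamma_i\setminus K$ hold a common bit $e$. For $i\in N$ we require $e=\beta$. When these conditions hold,
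$$\phi_i=\prod_j2^{\,e\,b^{j-1}x_j}.$$
Here $j\in\{1,\dots,k\}$ ranges over the paths with an end at $i$, and $x_j$ is the digit for path $j$ in the adjacent variable of that path.

The bit $e$ is always determined. A factor of $I$ in a source or outcome block either shares a variable of $F$ with another factor of its block, or has a variable of $S$ in its scope. Only the factors in $N$ depend on $\beta$, so Lemma 4 applies, and $\beta=0,1$ select two rows of (6).

*The minor.* Take the two columns $s=(\gamma,\dots,\gamma)$ for $\gamma=0,1$. In a nonzero term of (6), the variables in source blocks equal $\beta$, and those in outcome blocks equal $\gamma$. Each path carries a single digit along its whole length.

There is therefore exactly one nonzero term for each $x\in\{0,\dots,b-1\}^k$. The value $c^x$ of $C\cap D$ in that term depends only on $x$. We obtain

$$\Psi_r(\beta,\gamma)=\sum_x\omega_r(c^x)\,\rho_x^{\,\beta+\gamma},\qquad\rho_x=2^{\sum_jb^{j-1}x_j}.$$

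By Lemma 4,

$$0=\Psi_r(0,0)\Psi_r(1,1)-\Psi_r(0,1)\Psi_r(1,0)=\sum_{\{x,x'\}}\omega_r(c^x)\,\omega_r(c^{x'})\,(\rho_x-\rho_{x'})^2.$$

The $\rho_x$ are distinct, so each $r$ has $\omega_r(c^x)>0$ for at most one $x$. Since $\sum_r\omega_r(c^x)=1$ for every $x$, we conclude that $m\ge b^k$.

*No cut.* Now suppose that some block is both a source block and an outcome block, and that $\sigma$ is finite. Use the same construction with no paths. Each variable of $K$ has one code, so $C\cap D$ has one coded value $c^*$. The shared block forces $\beta=\gamma$, and

$$\Psi_r(\beta,\gamma)=\omega_r(c^*)\,1[\beta=\gamma].$$

This has rank two for some $r$, contradicting Lemma 4. Hence $\sigma=\infty$, and the remark after Definition 1 supplies the distribution. □

**Corollary 1** *Suppose every variable of $D$ has at least three states and $K$ contains a cut. Then $\sqrt{\mu(K)}\le\sigma\le\mu(K)$. If all variables of $K$ have $q$ states, and $\kappa$ is the least size of a cut in $K$, then*

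$$(q-1)^\kappa\le\sigma\le q^\kappa.$$

*Proof.* The upper bounds are Theorem 1. For the first lower bound take $b=2$, and note that $2^{k_W}\ge\max(2,n_W/2)\ge\sqrt{n_W}$. For the second take $b=q-1$. □

For a fixed graph and query, the corollary gives $\sigma=(1-O(1/q))\,q^\kappa$. So Algorithm 1 is asymptotically optimal in $q$, including the leading constant. One maximum-flow computation finds $\kappa$.

### 5.3 Deterministic Stratifications

Without randomization, the answer is exact.

**Theorem 3** *If every variable of $D$ has at least three states, then $\sigma_{\rm det}=\mu(C\cap D)$.*

*Proof.* Only the lower bound remains. Apply Step 1 of Lemma 2 to the model with uniform mechanisms. For all small $g_I\in\prod_{i\in I}L_i$, this gives a plain model in which $Q[D_i]$ is a constant plus $g_i$, for each $i\in I$.

Let $\omega_r\ge0$ be a nonzero function of $C\cap D$. We claim that if (5) has rank at most one for all small $g_I$, then some cut $Z\subseteq C\cap D$ is constant on the support of $\omega_r$.

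Add a factor 0 with scope $S$, carrying an arbitrary function $g_0(s)$, and define

$$\Theta(g_0,g_N,g_I)=\sum_d\omega_r\prod_{i=0}^lg_i.$$

The $2\times2$ minors of (5) vanish identically as polynomials in $g_I$. Their parts of degree two in every $g_i$, $i\in I$, give

$$\Theta(g_0,g_N,g_I)\,\Theta(g'_0,g'_N,g_I)=\Theta(g_0,g'_N,g_I)\,\Theta(g'_0,g_N,g_I).\tag{7}$$

Every sink $W$ of a component $D_i$ lies in the scope of another factor, either factor 0 or the factor of a child. Assign $h_W$ to $i$ and $1/h_W$ to that other factor. Let each of $g_0,\dots,g_l$ be the product of the functions assigned to it. Then $g_i\in L_i$ for $i\ge1$, and $\prod_ig_i=1$. So $\Theta$ is a nonzero polynomial.

Since $\Theta$ is linear in each $g_i$, the coordinates of $g_i$ occur in exactly one irreducible divisor of $\Theta$. Write $\Theta=\Theta_0\Theta_1$, where $\Theta_0$ is the irreducible divisor involving $g_0$. No irreducible divisor of the right side of (7) involves both $g_0$ and $g_N$. Hence $\Theta_0$ does not involve $g_N$. This splits the factors into two sides, with 0 on one side and all of $N$ on the other. Let $Z$ be the set of variables that occur in scopes on both sides.

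Take $W\in Z$. Its own component is on one side, so choose a factor $j$ on the other side whose scope contains $W$. Change the assignment above for $W$ alone: give its own component any zero-sum function $h(w)$, and give $j$ any function $f(w)$. Then

$$\Theta=\sum_w\nu(w)h(w)f(w),$$

where $\nu(w)$ is the sum of $\omega_r$ over all $d$ with $W=w$. This bilinear form has rank at most one, because $\Theta=\Theta_0\Theta_1$.

Since $W$ has at least three states, $h$ can take arbitrary values on any two of them. So $\nu$ is positive at only one state. It follows that $W\in C$ and that $W$ is constant on the support of $\omega_r$. Every path from $N$ to $S$, extended to factor 0, changes sides at a variable of $Z$. Thus $Z$ is a cut, which proves the claim.

Deterministic rules yield finitely many functions $\omega_r$. For each one that fails the conclusion of the claim, some minor of (5) is a nonzero polynomial in $g_I$. Choose a small $g_I$ at which none of these polynomials vanishes.

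By Lemma 3, every stratum of an identifying deterministic rule at this distribution fixes the value of some cut in $C\cap D$. Its $\omega_r$ therefore has average at most $1/\mu(C\cap D)$. These averages sum to one, so there are at least $\mu(C\cap D)$ strata. If $C\cap D$ contains no cut, there is no such rule. □

We illustrate with the graphs of Section 4, now giving every variable $q\ge3$ states. In $G_1$, the variable $A$ lies in a source block, so $\kappa=k$ and $\sigma\ge(q-1)^k$. In $G_2$, the variable $H$ lies in an inner block, so $\sigma\le q$, whereas $\sigma_{\rm det}=q^k$.

## 6 Conclusion and Future Research

We have bounded the worst-case number of strata needed to cancel unidentifiable factors, when $S$ and its ancestors after intervention have at least three states each. Conditioning on the best covariate set accepted by Tian's procedure is optimal among deterministic rules. Randomized rules can save an exponential factor by simulating variables in inner blocks, and a minimum cut limits that saving. No rule works for all positive distributions in a graph where Tian's procedure rejects every subset of the covariates.

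Three questions remain open. Our general lower bounds do not cover binary variables, because the proofs use a third state. We have not located $\sigma$ exactly between $(q-1)^\kappa$ and $q^\kappa$. Finally, the bounds concern exact identification. If $Z\subseteq C\cap D$ is a cut, rounding $P_t(s|z)$ to a grid gives approximately identified strata, whose number depends only on the tolerance and the number of values of $S$. The best trade-off between tolerance and number of strata in a given graph is not known to us.
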